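# The Error of Label Distributions Recovered from Multi-label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label ranking is an inexpensive source of label distributions. Lu and Jia measured its quality by the EAE (expected approximation error) and computed the EAE of a strict ranking. Their theorem concerns unnormalized description degrees, although a learner is trained on the normalized label distribution. In this paper, we determine the error of the label distribution itself, and we allow ties and incomparable labels. On the one hand, we derive its closed form. For a strict ranking of $m$ labels, it equals $\frac{8}{3m^2}(1+O(1/m))$ times the EAE, and the optimal explicit margin is exactly $1/m$ whatever the unknown implicit margin is. On the other hand, we determine how much normalization reduces the error. For rankings with ties, the ratio of the new error to the EAE is at most $\min\{1,5/\sqrt m\}$, which proves and strengthens a claim that Lu and Jia made without proof. For $h\ge2$ levels, the worst ratio is $\Theta\big(m/(h+m/h)^3\big)$, both for rankings with ties and for arbitrary partial orders.

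## 1 Introduction

An instance is often described by several labels to different degrees. A label distribution records these degrees in a probability vector. LDL (label distribution learning) [4] learns from such vectors, which are expensive to annotate. LE (label enhancement) [5] reconstructs them from logical labels, which are cheap but leave the degrees largely undetermined.

Lu and Jia [1] proposed an intermediate annotation, a strict ranking of the $m$ relevant labels. They draw the true description vector $z$ and its estimate $\hat z$ uniformly from the vectors that respect the ranking with margins $\delta$ and $\hat\delta$. Their main theorem gives the EAE:

$$\mathbb E\|z-\hat z\|^2=\frac{m}{6(m+1)}\Big((m+1)^2(\delta^2+\hat\delta^2)-2m(\delta+\hat\delta)-(4m+2)\delta\hat\delta+2\Big).\tag{1}$$

They name two limitations. First, $z$ and $\hat z$ are not normalized, so Eq. (1) is not the error of a label distribution. They assert that normalization does not increase the error, but give no proof. The assertion fails pointwise, as $z=(t,2t)$ and $\hat z=(t,3t)$ show for small $t$. Second, ties are excluded. Later work treats tie-allowed rankings [2] and ternary labels [3], but to our knowledge the first limitation has remained open. We remove the two limitations together.

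On the one hand, we compute the error of the label distribution. We give a closed form that covers strict rankings, rankings with ties and logical labels (Theorem 1). We also find its leading term with the exact constant (Theorems 3 and 4). For strict rankings we obtain the exact optimal explicit margin (Corollary 1). In contrast, the optimum for Eq. (1) depends on a quantity that cannot be observed.

On the other hand, we compare this error with the EAE. We prove the assertion of [1] in expectation, for every number of labels, every pattern of ties and all margins (Theorem 2). We then give a bound for every partial ranking, with matching lower bounds (Theorem 5). Normalization multiplies the error by order $m^{-2}$ for strict rankings, but only by order $m^{-1/2}$ for the worst rankings with about $\sqrt m$ levels.

## 2 Theoretical analysis

### 2.1 Preliminary

Irrelevant labels have degree zero and contribute no error, so we index vectors by the $m\ge2$ relevant labels. We write $\|x\|$ for the Euclidean norm and $\Sigma(x)$ for the sum of the entries of $x$.

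A *partial ranking* $\sigma$ divides the labels into $k$ classes of tied labels and puts a strict partial order $\prec$ on the classes. Its *height* $h$ is the number of classes in a longest chain. The *level* $r_i$ of label $i$ is the number of classes in a longest chain ending at the class of $i$. We call $\sigma$ *graded* if every maximal chain has $h$ classes, and *tie-free* if $k=m$. The following annotations are graded.

- A *tie-allowed ranking* has $h=k$, so its classes are totally ordered.
- A *strict ranking* has $h=k=m$.
- A *bucket ranking* is tie-free and consists of $h$ ordered groups, with no comparison inside a group. It models ties that express ignorance rather than equality.
- *Logical labels* form the bucket ranking with $h=1$.

We extend the consistency assumptions of [1] to these annotations.

**Assumption 1** *If a label description vector is expressed as $\sigma$ with margin $\delta$, then it belongs to*

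$$\mathcal S_\sigma^\delta=\{z\in[\delta,1]^m: z\text{ is constant on each class, and } z_j-z_i\ge\delta\text{ whenever } i\prec j\}.$$

Margins range over $[0,1/h)$, where $\mathcal S^\delta_\sigma$ is a $k$-dimensional polytope. For graded $\sigma$ we also allow $1/h$, where it is the point $r/h$. The expert's *implicit* margin is $\delta$, and the learner's *explicit* margin is $\hat\delta$. Throughout,

$$\rho=1-h\delta,\qquad \hat\rho=1-h\hat\delta .$$

All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. In particular, they do not depend on $\sigma$ or on the margins.

### 2.2 Theoretical results

We first put the error of the label distribution next to the EAE.

**Definition 1** *Let $z$ and $\hat z$ be independent and uniform on $\mathcal S_\sigma^\delta$ and $\mathcal S_\sigma^{\hat\delta}$. Let $d=z/\Sigma(z)$ and $\hat d=\hat z/\Sigma(\hat z)$. The EAE and the DEAE (distribution-level EAE) of $\sigma$ are*

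$$\epsilon_\sigma^{\delta,\hat\delta}=\mathbb E\|z-\hat z\|^2,\qquad \eta_\sigma^{\delta,\hat\delta}=\mathbb E\|d-\hat d\|^2 .$$

The vector $\hat d$ is exactly the sample on which the DRAM framework of [1] is trained. The next lemma separates the margin from the order. All proofs are in the appendix.

**Lemma 1** *For every partial ranking, $\delta r+\rho\,\mathcal S_\sigma^0\subseteq\mathcal S_\sigma^\delta\subseteq\mathcal S_\sigma^0$. The first inclusion is an equality if $\sigma$ is graded.*

Let $F$ be uniform on $\mathcal S^0_\sigma$ and let $V=\mathbb E\|F-\mathbb EF\|^2$. For graded $\sigma$, Lemma 1 and the bias–variance decomposition give

$$\epsilon_\sigma^{\delta,\hat\delta}=(\rho^2+\hat\rho^2)V+(\delta-\hat\delta)^2\|r-h\,\mathbb EF\|^2.\tag{2}$$

For a strict ranking this is Eq. (1).

The DEAE requires more notation. A *linear extension* $\pi$ is a total order of the classes that respects $\prec$, and $\pi(i)\in\{1,\dots,k\}$ is the position of the class of label $i$. For $0\le j\le k$, define

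$$v_j^\pi=\big(\delta r_i+\rho\,\mathbb I(\pi(i)>j)\big)_{i=1}^m,\qquad a_j^\pi=\Sigma(v_j^\pi),\qquad \Phi(a)=\sum_{j=0}^k\frac{a_j^k\ln a_j}{\prod_{l\ne j}(a_j-a_l)}.$$

**Theorem 1** *If $\sigma$ is graded and $0<\delta,\hat\delta<1/h$, then*

$$\eta_\sigma^{\delta,\hat\delta}=M^\delta+M^{\hat\delta}-2\langle\mu^\delta,\mu^{\hat\delta}\rangle,\tag{3}$$

*where, with averages over the linear extensions,*

$$\mu^\delta=\operatorname*{avg}_\pi\sum_{j=0}^k\partial_j\Phi(a^\pi)\,v_j^\pi,\qquad M^\delta=-\operatorname*{avg}_\pi\sum_{j,l=0}^k\partial_j\partial_l\Phi(a^\pi)\,\langle v_j^\pi,v_l^\pi\rangle .$$

*Moreover, $\mu^\delta=\mathbb Ed$ and $M^\delta=\mathbb E\|d\|^2$. The values at the margins $0$ and $1/h$ are the limits of these expressions.*

A tie-allowed ranking has one linear extension, so the averages disappear. One extension also suffices for a bucket ranking, by symmetry: it gives $M^\delta$, and it gives $\mu^\delta$ after averaging within each group. For example, a strict ranking of two labels with zero margins has $\eta=2-4\ln^22\approx0.078$, whereas $\epsilon=2/9$.

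Next we settle the comparison asserted in [1].

**Theorem 2** *For every tie-allowed ranking $\sigma$ and all margins,*

$$\eta_\sigma^{\delta,\hat\delta}\le\min\Big\{1,\frac5{\sqrt m}\Big\}\,\epsilon_\sigma^{\delta,\hat\delta}.$$

For strict rankings the reduction is much larger, and we can give its exact constant.

**Theorem 3** *For a strict ranking $\sigma$, uniformly over $0\le\delta,\hat\delta\le1/m$,*

$$\eta_\sigma^{\delta,\hat\delta}=\frac{4\big((1-m\delta)^2+(1-m\hat\delta)^2\big)}{9m^2}\big(1+O(m^{-1})\big)=\frac{8}{3m^2}\big(1+O(m^{-1})\big)\,\epsilon_\sigma^{\delta,\hat\delta}.$$

The margin minimizing Eq. (1) is $((2m+1)\delta+m)/(m+1)^2$ [1, Corollary 1], which involves the unknown $\delta$. This dependence vanishes for the label distribution.

**Corollary 1** *For a strict ranking, every $m\ge2$ and every $\delta\in[0,1/m]$, the unique explicit margin minimizing the DEAE is $\hat\delta=1/m$.*

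At zero margins, the EAE determines the leading term of the DEAE for every partial order.

**Theorem 4** *For every tie-free partial ranking $\sigma$,*

$$\eta_\sigma^{0,0}=\frac{4}{m^2}\Big(\epsilon_\sigma^{0,0}-\frac19\Big)\big(1+O(m^{-1})\big).$$

Logical labels have $\epsilon^{0,0}=m/6$, so their DEAE is asymptotic to $2/(3m)$. A strict ranking achieves $8/(9m^2)$, which is smaller by a factor of about $3m/4$.

With ties or positive margins, the factor $m^{-2}$ can fail. It is replaced by

$$\kappa(x)=\frac{m}{(x+m/x)^3}=\Theta\Big(\min\Big\{\frac{x^3}{m^2},\frac m{x^3}\Big\}\Big).$$

**Theorem 5** *There is an absolute constant $C$ such that, for every partial ranking and all margins,*

$$\eta_\sigma^{\delta,\hat\delta}\le C\max\{\kappa(h),\kappa(k)\}\,\epsilon_\sigma^{\delta,\hat\delta}.\tag{4}$$

*For all $m$ and $h$, the supremum of $\eta/\epsilon$ (over annotations and margins with $\epsilon>0$) is $\Theta(\kappa(h))$ in each of two families:*

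1. *tie-free partial rankings of $m$ labels with height $h$, where $1\le h\le m$;*
2. *tie-allowed rankings of $m$ labels with $h$ classes, where $2\le h\le m$.*

We always have $\kappa(x)\le1/(8\sqrt m)$, while $\kappa(\lceil\sqrt m\rceil)\ge1/(27\sqrt m)$. This gives the worst case over all partial rankings.

**Corollary 2** *The supremum of $\eta/\epsilon$ over all partial rankings of $m$ labels and all margins is $\Theta(m^{-1/2})$. Tie-allowed rankings attain this order, so the exponent in Theorem 2 is optimal.*

## 3 Algorithms

### 3.1 Evaluating the DEAE

The terms of $\Phi$ cancel heavily when the $a_j$ are close. The proof of Theorem 1 gives a form with nonnegative integrands. Fix a linear extension, and put $P(t)=\prod_j(1+a_jt)^{-1}$ and $y_j(t)=v_j/(1+a_jt)$. Its contributions to $\mu^\delta$ and $M^\delta$ are

$$\int_0^\infty P(t)\sum_jy_j(t)\,dt,\qquad \int_0^\infty tP(t)\Big(\Big\|\sum_jy_j(t)\Big\|^2+\sum_j\|y_j(t)\|^2\Big)dt.\tag{5}$$

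Hence one-dimensional quadrature evaluates the DEAE of a tie-allowed or bucket ranking.

### 3.2 Recovering label distributions

If $\delta$ is known, the best estimate of $d$ under squared error is $\mu^\delta$, and its error is $M^\delta-\|\mu^\delta\|^2$. If $\delta$ is unknown and the ranking is strict, Corollary 1 recommends $\hat\delta=1/m$, that is,

$$\hat d_i=\frac{2r_i}{m(m+1)}.$$

This estimate needs no sampling. For every $\delta$, its DEAE is strictly smaller than that of a sample drawn with the margin $m/(m+1)^2$ used in DRAM.

## 4 Related work

The closest work is [1], from which we take the margins, the uniform model and the EAE. Lu et al. [2] give EAE bounds for tie-allowed rankings, and Lu and Jia [3] analyze the error of description degrees recovered from ternary labels. We could not consult the full text of [2]. We therefore cover both natural meanings of a tie and claim no novelty for the unnormalized Eq. (2).

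Normalized ranked scores also appear in decision analysis. The estimate in Section 3.2 is the vector of rank-sum weights [6]. For a strict ranking with zero margin, $\mathbb Ed$ is the vector of rank order distribution weights of Roberts and Goodwin [7], who observed that it approaches the rank-sum weights.

Several of our tools are classical. The set $\mathcal S_\sigma^0$ is Stanley's order polytope [8]. Theorem 1 applies the Hermite–Genocchi formula [9], and a function similar to $\Phi$ is known as subentropy [10]. The tail bound in Appendix A.4 comes from reliability theory [11]. Aires and Kahn [12] study variances in order polytopes by conditioning on a linear extension or on all coordinates but one. We use the first device for Theorem 4 and a diagonal version of the second for Lemma 3.

## 5 Limitations and conclusion

**Limitations.** 1) As in [1], we assume uniform distributions and squared error. The results concern recovery, and we report no experiments on trained predictors. 2) The constants in Theorem 5 are not optimized. We prove $\eta\le\epsilon$ for all tie-allowed rankings, but for other partial rankings only when $m$ exceeds a large absolute constant. 3) We show that Eq. (4) is sharp in the two stated families, not for every triple $(m,k,h)$.

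**Conclusion.** We have carried the error analysis of multi-label ranking from description vectors to label distributions. The error has a closed form, and for strict rankings its optimal explicit margin can be chosen without knowing the implicit one. Normalization reduces the error by a polynomial factor, whose worst case is governed by the number of levels.

## References

[1] Y. Lu and X. Jia. Predicting label distribution from multi-label ranking. *NeurIPS*, 2022.

[2] Y. Lu, W. Li, H. Li, and X. Jia. Predicting label distribution from tie-allowed multi-label ranking. *IEEE TPAMI*, 2023.

[3] Y. Lu and X. Jia. Predicting label distribution from ternary labels. *NeurIPS*, 2024.

[4] X. Geng. Label distribution learning. *IEEE TKDE*, 2016.

[5] N. Xu, Y.-P. Liu, and X. Geng. Label enhancement for label distribution learning. *IEEE TKDE*, 2021.

[6] W. G. Stillwell, D. A. Seaver, and W. Edwards. A comparison of weight approximation techniques in multiattribute utility decision making. *Organizational Behavior and Human Performance*, 1981.

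[7] R. Roberts and P. Goodwin. Weight approximations in multi-attribute decision models. *Journal of Multi-Criteria Decision Analysis*, 2002.

[8] R. P. Stanley. Two poset polytopes. *Discrete & Computational Geometry*, 1986.

[9] C. de Boor. Divided differences. *Surveys in Approximation Theory*, 2005.

[10] R. Jozsa, D. Robb, and W. K. Wootters. Lower bound for accessible information in quantum mechanics. *Physical Review A*, 1994.

[11] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. 1975.

[12] M. Aires and J. Kahn. Balancing extensions in posets of large width. arXiv:2509.11549, 2025.

[13] H. A. David and H. N. Nagaraja. *Order Statistics*. Third edition, 2003.

## A Appendix

We write $S=\Sigma(z)$, $\hat S=\Sigma(\hat z)$ and $T=\Sigma(F)$, and we drop the indices of $\epsilon$ and $\eta$. Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$, with order statistics $U_{(1)}\le\dots\le U_{(k)}$. Put $U_{(0)}=0$, $U_{(k+1)}=1$ and $G_j=U_{(j+1)}-U_{(j)}$. We use the following standard facts [8, 13].

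- **(F1)** We may take $F_i=U_{(\pi(i))}$, where $\pi$ is a uniform linear extension independent of the $U_j$.
- **(F2)** The vector $(G_0,\dots,G_k)$ is uniform on the simplex. It has the law of $(E_j/\sum_lE_l)_j$ for independent standard exponentials $E_j$.
- **(F3)** We have $\mathbb EU_{(j)}=\frac j{k+1}$, and $\operatorname{Cov}(U_{(j)},U_{(l)})=\frac{j(k+1-l)}{(k+1)^2(k+2)}$ for $j\le l$. Hence $\sum_j\operatorname{Var}U_{(j)}=\frac{k}{6(k+1)}$.
- **(F4)** The ratios $U_{(j)}/U_{(k)}$, $1\le j<k$, are the order statistics of $k-1$ uniform variables and are independent of $U_{(k)}$.

### A.1 Proof of Lemma 1

We have $1\le r_i\le h$, and $r_j\ge r_i+1$ whenever $i\prec j$. This gives the first inclusion, and the second is immediate.

Let $\sigma$ be graded and $z\in\mathcal S_\sigma^\delta$. Levels increase by exactly one along covering pairs, so $z-\delta r$ is order preserving. It is nonnegative on minimal classes. It is at most $\rho$ on maximal classes, since these have level $h$. Thus $z-\delta r\in\rho\,\mathcal S^0_\sigma$. $\square$

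### A.2 Proof of Theorem 1

By Lemma 1 and (F1), conditionally on $\pi$ we have $z=\sum_jG_jv_j$ and $S=\sum_jG_ja_j$. The $a_j$ are positive and distinct.

The Hermite–Genocchi formula states that the divided difference of a $C^k$ function $f$ at $a_0,\dots,a_k$ equals $\mathbb Ef^{(k)}(\sum_jG_ja_j)/k!$. For $f(x)=x^k\ln x$ it gives

$$\Phi(a)=\mathbb E\ln\Big(\sum_jG_ja_j\Big)+\sum_{j=1}^k\frac1j .$$

Differentiation under the expectation yields $\partial_j\Phi=\mathbb E[G_j/S]$ and $-\partial_j\partial_l\Phi=\mathbb E[G_jG_l/S^2]$. Since $d=\sum_j(G_j/S)v_j$, averaging over $\pi$ gives $\mathbb Ed=\mu^\delta$ and $\mathbb E\|d\|^2=M^\delta$. Independence of $d$ and $\hat d$ gives Eq. (3). The endpoints follow from $z=\delta r+\rho F$ by bounded convergence.

For Eq. (5), write $d=\sum_jE_jv_j/\sum_jE_ja_j$ by (F2). Insert $x^{-1}=\int_0^\infty e^{-tx}dt$ and $x^{-2}=\int_0^\infty te^{-tx}dt$, and use $\mathbb E[E_j^ne^{-ta_jE_j}]=n!/(1+a_jt)^{n+1}$. $\square$

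### A.3 Auxiliary lemmas

**Lemma 2** *If $c\in\mathbb R^m$ and $\Sigma(c)=1$, then $\|x-\Sigma(x)c\|^2\le m\|c\|^2\|x\|^2$ for all $x$. Consequently,*

$$\|d-\hat d\|^2\le\frac{m}{S\hat S^2}\|z-\hat z\|^2.\tag{6}$$

*Proof.* Let $x'$ and $c'$ be the components orthogonal to the all-ones vector $\mathbf 1$. Then $x-\Sigma(x)c=x'-\Sigma(x)c'$. By the triangle and Cauchy–Schwarz inequalities, its squared norm is at most

$$\big(\|x'\|^2+\Sigma(x)^2/m\big)\big(1+m\|c'\|^2\big)=\|x\|^2\,m\|c\|^2.$$

For Eq. (6), take $x=z-\hat z$ and $c=d$. Then $x-\Sigma(x)d=\hat S(d-\hat d)$, and $\|d\|^2\le\max_id_i\le1/S$. $\square$

**Lemma 3** *For every partial ranking and every $\delta<1/h$:*

- *(a) $S\ge\delta\,\Sigma(r)$ and $\Sigma(r)\ge(m+h^2)/2$;*
- *(b) $\Pr(S\le t)\le(t/\rho)^k/k!$ for $t>0$;*
- *(c) $\operatorname{Var}z_i\ge\rho^2/(12k^2)$ for every $i$;*
- *(d) $\mathbb E\|d\|^2\le k/m$.*

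*For graded $\sigma$, (a) and (d) extend to $\delta=1/h$ by continuity.*

*Proof.* (a) We have $z_i\ge\delta r_i$. A longest chain gives $\Sigma(r)\ge m+h(h-1)/2\ge(m+h^2)/2$.

(b) By Lemma 1, $\mathcal S^\delta_\sigma$ occupies at least a fraction $\rho^k$ of $\mathcal S_\sigma^0$. With (F1), this gives

$$\Pr(S\le t)\le\rho^{-k}\Pr(T\le t)\le\rho^{-k}\Pr(U_1+\dots+U_k\le t)\le\rho^{-k}t^k/k!.$$

(c) Put $t=\min_iz_i$, $z'=z-t\mathbf 1$ and $R=\max_iz'_i$. The order constraints involve only $z'$. Hence, given $z'$, the variable $t$ is uniform on $[\delta,1-R]$. Let $L=1-R-\delta$ be the length of this interval.

The point $z^*=\delta r+\rho\mathbf 1$ lies in $\mathcal S^\delta_\sigma$. For $0<\lambda<1$, the set $(1-\lambda)\mathcal S_\sigma^\delta+\lambda z^*$ is contained in $\mathcal S^\delta_\sigma$, and its points satisfy $t\ge\delta+\lambda\rho$. Therefore

$$\mathbb E\min\{1,\lambda\rho/L\}=\Pr(t<\delta+\lambda\rho)\le1-(1-\lambda)^k\le k\lambda.$$

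Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $\mathbb E[1/L]\le k/\rho$ by monotone convergence. By conditioning on $z'$ and Jensen's inequality, $\operatorname{Var}z_i\ge\mathbb EL^2/12\ge\rho^2/(12k^2)$.

(d) Put $S'=\Sigma(z')$. The mean of the entries of $z$ is their best constant approximation, so

$$\|d\|^2-\frac1m=\frac{\|z-(S/m)\mathbf 1\|^2}{S^2}\le\frac{\|z'\|^2}{S^2}\le\frac{RS'}{(mt+S')^2}.$$

The last expression vanishes if $S'=0$. Otherwise its expectation given $z'$ is

$$\frac{RS'}{(m\delta+S')(m(1-R)+S')}\le\frac{R}{m(1-R)}=\frac1m\Big(\frac1{\delta+L}-1\Big).$$

The function $x\mapsto x/(1+\delta x)$ is concave and increasing. Applying it to $1/L$ gives $\mathbb E[1/(\delta+L)]\le k/(k\delta+\rho)\le k$, because $k\ge h$. $\square$

### A.4 Proof of Theorem 2

If $k=1$, then $\eta=0$. Let $k\ge2$, and let $w_1,\dots,w_k$ be the class sizes from the lowest class to the highest. Define

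$$c=r/\Sigma(r),\qquad Q(\delta)=\mathbb E\|d-c\|^2,\qquad b(\delta)=\mathbb Ed-c.$$

By independence,

$$\eta=Q(\delta)+Q(\hat\delta)-2\langle b(\delta),b(\hat\delta)\rangle.\tag{7}$$

**Step 1: the two biases have a nonnegative inner product.** Let $n_j=w_j+\dots+w_k$, and let $u_j$ be the uniform probability vector on the labels of classes $j,\dots,k$. Since $\langle u_j,u_l\rangle=1/n_{\min(j,l)}$, the vectors $u_1,u_2-u_1,\dots,u_k-u_{k-1}$ are orthogonal. Moreover,

$$\lambda_j:=\|u_j-u_{j-1}\|^2=\frac1{n_j}-\frac1{n_{j-1}},\qquad\sum_{j=2}^k\lambda_j\le1-\frac1m.$$

The successive increments of the class values of $z$, starting from zero, are $g_j=\delta+\rho G_{j-1}$. They are exchangeable, and $S=\sum_jn_jg_j$. We obtain

$$d=u_1+\sum_{j=2}^k\theta_j(u_j-u_{j-1}),\qquad\theta_j=\frac1S\sum_{l\ge j}n_lg_l.$$

The vector $c$ has the same expansion with coefficients $p_j=\sum_{l\ge j}n_l/\sum_ln_l$.

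Let $\gamma_l=\mathbb E[g_l/S]$. For $l<l'$, let $\tilde S$ be $S$ with $g_l$ and $g_{l'}$ interchanged. Exchangeability gives

$$\gamma_{l'}-\gamma_l=\frac12\,\mathbb E\frac{(n_l-n_{l'})(g_{l'}-g_l)^2}{S\tilde S}\ge0.$$

Thus the $n_l$-weighted mean of $\gamma_l$ over $l\ge j$ is at least its weighted mean over all $l$, which is $1/\sum_ln_l$. This says that $\mathbb E\theta_j\ge p_j$, for every margin. By orthogonality, $\langle b(\delta),b(\hat\delta)\rangle\ge0$. It also follows that $\mathbb E(\theta_j-p_j)^2\le\mathbb E\theta_j^2$. Hence

$$\eta\le Q(\delta)+Q(\hat\delta),\qquad Q(\delta)\le\mathbb E\|d\|^2-1/m.\tag{8}$$

**Step 2: reduction to zero margin.** Put $A=\Sigma(r)/k$ and $Y=F-Tc$. By Lemma 1, $S=(1-\rho)A+\rho T$ and $d-c=\rho Y/S$. Convexity of $x^{-2}$ gives

$$Q(\delta)=\rho^2q(\delta),\qquad q(\delta):=\mathbb E\frac{\|Y\|^2}{S^2}\le\max\Big\{\frac{\mathbb E\|Y\|^2}{A^2},\,Q(0)\Big\}.\tag{9}$$

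Since $\mathbb EF$ is parallel to $c$, we have $Y=X-\Sigma(X)c$ with $X=F-\mathbb EF$. Also $\|c\|^2\le\max_ic_i=1/A$, and $A\ge\sqrt m$ by Lemma 3(a). Lemma 2 gives $\mathbb E\|Y\|^2/A^2\le mV/A^3\le V/\sqrt m$.

By Eq. (2), $\epsilon\ge(\rho^2+\hat\rho^2)V$. It remains to prove $Q(0)\le\min\{1,5/\sqrt m\}V$.

**Step 3: $Q(0)\le V$.** Put $\beta=k/((k+1)^2(k+2))$. By (F3), each class value of $F$ has variance at least $\beta$, so

$$V\ge\frac k{6(k+1)}+(m-k)\beta=\beta\Big(m+\frac{(k-1)(k-2)}6\Big).\tag{10}$$

Since $(k+1)(k+2)\le6km$, we have $(m-k)\beta\ge\frac{m-k-1}{6m(k+1)}$. Hence $V\ge(1-1/m)/6$.

Let $\delta=0$ and fix $j\ge2$. Write $\theta=\theta_j$, $p=p_j$ and $\bar p=1-p$. By (F2),

$$\theta=\frac{pW}{pW+\bar pW'},$$

where $W$ and $W'$ are independent, have mean one, and are each a sum of independent exponential variables.

View $W'$ as the time needed to finish consecutive exponential phases. By memorylessness, its expected remaining time given $W'>y$ is at most one. Thus $1-y\le\mathbb E(W'-y)_+\le\Pr(W'>y)$, so $\Pr(W'\le y)\le y$ for $y\ge0$. Conditioning on $W$ now gives

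$$\Pr(\theta>t)\le\frac{p(1-t)}{\bar p\,t}.$$

On $[p,1]$ we have $p/t\le1+p-t$. Therefore

$$\mathbb E(\theta-p)_+^2\le\frac2{\bar p}\int_p^1(t-p)(1-t)(1+p-t)\,dt=\frac{\bar p^2(1+p)}6.$$

The same argument for $1-\theta$ gives $\mathbb E(p-\theta)_+^2\le p^2(1+\bar p)/6$. The two bounds add up to $(1-p\bar p)/6\le1/6$. Consequently,

$$Q(0)=\sum_{j=2}^k\lambda_j\,\mathbb E(\theta_j-p_j)^2\le\frac{1-1/m}{6}\le V.$$

**Step 4: $Q(0)\le5V/\sqrt m$.** By Step 3, we may assume $m>25$. If $k\le7$, Eqs. (8) and (10) and Lemma 3(d) give

$$\frac{Q(0)}V\le\frac{k-1}{\beta m^2}\le\frac{500}{m^2}\le\frac4{\sqrt m}.$$

Let $k\ge8$. At zero margin, $\|d\|^2\le\max_id_i\le U_{(k)}/\sum_jU_j$. We use (F4) and the inequalities $(1-e^{-t})/t\le(1+t/2)^{-1}$ and $e^{-t}\le(1+t/2)^{-2}$ to obtain

$$Q(0)\le\int_0^\infty e^{-t}\Big(\frac{1-e^{-t}}t\Big)^{k-1}dt\le\int_0^\infty(1+t/2)^{-k-1}dt=\frac2k.$$

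Eq. (10) gives $V\ge2\beta\sqrt{m(k-1)(k-2)/6}$. Hence

$$\frac{\sqrt m\,Q(0)}V\le\sqrt6\Big(1+\frac1k\Big)^2\frac{k+2}{\sqrt{(k-1)(k-2)}}.$$

The right side decreases in $k$ and is below $4.8$ at $k=8$. $\square$

### A.5 Proof of Theorem 3

We keep the notation of A.4. Now $k=m$, $F_i=U_{(i)}$, $c_i=2i/(m(m+1))$ and $A=(m+1)/2$. Let $\tau=T-m/2$, so that $Y=X-\tau c$ and $\mathbb E\tau^2=m/12$. By (F3) and summation,

$$\mathbb E[X_i\tau]=\frac{i(m+1-i)}{2(m+1)(m+2)},\qquad\mathbb E[\langle c,X\rangle\tau]=\frac1{12},\qquad m\|c\|^2=\frac{2(2m+1)}{3(m+1)}\le\frac43.\tag{11}$$

It follows that

$$\mathbb E\|Y\|^2=\frac m{6(m+1)}-\frac16+\frac{2m+1}{18(m+1)}=\frac{m-1}{9(m+1)}.\tag{12}$$

Write $S=s(1+\xi)$, where $s=\mathbb ES\in[m/2,(m+1)/2]$ and $\xi=\rho\tau/s$. Then $|\xi|\le1$, $\mathbb E\xi^2\le\rho^2/(3m)$ and $\mathbb E\xi^4=O(m^{-2})$.

**The bias.** Since $\mathbb E[(d-c)(1+\xi)]=\rho\,\mathbb EY/s=0$, we have $b(\delta)=-\mathbb E[(d-c)\xi]$. By Cauchy–Schwarz,

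$$\|b(\delta)\|^2\le\frac{\rho^2Q(\delta)}{3m}=\frac{\rho^4q(\delta)}{3m}.\tag{13}$$

Hence Eq. (7) gives $\eta=(\rho^2q(\delta)+\hat\rho^2q(\hat\delta))(1+O(m^{-1}))$.

**Two moment bounds.** Hoeffding's inequality for binomial variables gives $\Pr(|X_i|>t+1/m)\le2e^{-2mt^2}$. Thus $\mathbb EX_i^4=O(m^{-2})$ and $\mathbb E\|X\|^4\le m\sum_i\mathbb EX_i^4=O(1)$. Lemma 2 yields $\mathbb E\|Y\|^4=O(1)$.

The reflection $U_j\mapsto1-U_j$ preserves $\|X\|$ and negates $\tau$. Therefore $\mathbb E[\|X\|^2\tau]=\mathbb E\tau^3=0$, and

$$\mathbb E[\|Y\|^2\tau]=-2\operatorname{Cov}(\langle c,F\rangle,\tau^2).$$

We have $\sum_iiU_{(i)}=T+\sum_{i<j}\max(U_i,U_j)$ and $\operatorname{Cov}(T,\tau^2)=0$. By independence,

$$\operatorname{Cov}(\max(U_i,U_j),\tau^2)=\operatorname{Cov}\big(\max(U_i,U_j),(U_i+U_j-1)^2\big)\in[-1,1].$$

Thus $|\mathbb E[\|Y\|^2\tau]|\le2$, and $\mathbb E[\|Y\|^2\xi]=O(m^{-1})$.

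**The expansion.** If $T\ge m/4$, then $\xi\ge-1/2$ and $(1+\xi)^{-2}=1-2\xi+O(\xi^2)$. The event $T<m/4$ has probability at most $e^{-m/8}$. On it, $S\ge T$ and $\|Y\|^2\le2T^2$, so both $\|Y\|^2(1+\xi)^{-2}$ and $\|Y\|^2|1-2\xi|$ are $O(m^2)$. Hence

$$s^2q(\delta)=\mathbb E\|Y\|^2-2\,\mathbb E[\|Y\|^2\xi]+O\Big(\sqrt{\mathbb E\|Y\|^4\,\mathbb E\xi^4}+m^2e^{-m/8}\Big)=\frac19+O(m^{-1}).$$

This proves the first equality of the theorem. For the second, rewrite Eq. (1) as

$$\epsilon=\frac m{6(m+1)}\Big(\rho^2+\hat\rho^2+\frac{2m+1}{m^2}(\rho-\hat\rho)^2\Big)=\frac{\rho^2+\hat\rho^2}6\big(1+O(m^{-1})\big).\qquad\square$$

### A.6 Proof of Corollary 1

By (F4), $Y/U_{(m)}$ is independent of $U_{(m)}$. Since $T\ge U_{(m)}$,

$$Q(0)\le\mathbb E\|Y/U_{(m)}\|^2=\frac{\mathbb E\|Y\|^2}{\mathbb EU_{(m)}^2}=\frac{m+2}m\,\mathbb E\|Y\|^2.$$

By Eq. (9) and $A\ge1$, the same bound holds for $q(\delta)$. Since $\hat S\le m$, we also have $q(\hat\delta)\ge\mathbb E\|Y\|^2/m^2>0$. Thus $q(\delta)/q(\hat\delta)\le m(m+2)$.

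At $\hat\delta=1/m$ we have $\hat d=c$. Eqs. (7) and (13) therefore give

$$\eta^{\delta,\hat\delta}-\eta^{\delta,1/m}\ge\hat\rho^2q(\hat\delta)-\frac{2\rho^2\hat\rho^2\sqrt{q(\delta)q(\hat\delta)}}{3m}\ge\hat\rho^2q(\hat\delta)\Big(1-\frac23\sqrt{1+\frac2m}\Big).$$

This is positive whenever $m\ge2$ and $\hat\rho>0$. $\square$

### A.7 Proof of Theorem 4

Let $\nu_j=\mathbb E[U_{(j)}/T]$, and let $\eta_{\rm str}$ be the DEAE of a strict ranking at zero margins. The sum $T$ does not depend on $\pi$. Conditioning on $\pi$ in (F1), the law of total variance gives

$$\eta=\eta_{\rm str}+2\sum_i\operatorname{Var}\nu_{\pi(i)},\qquad\epsilon=\frac m{3(m+1)}+\frac2{(m+1)^2}\sum_i\operatorname{Var}\pi(i).\tag{14}$$

We estimate $\nu_{j+1}-\nu_j=\mathbb E[G_j/T]$ for $1\le j<m$. Put $\xi=2\tau/m$. We have $\mathbb EG_j=1/(m+1)$ and $\mathbb EG_j^2=O(m^{-2})$. By Eq. (11),

$$\mathbb E[G_j\xi]=\frac{m-2j}{m(m+1)(m+2)}=O(m^{-2}).$$

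Cauchy–Schwarz gives $\mathbb E[G_j\xi^2]=O(m^{-2})$. On $T\ge m/4$, expand $1/T=(2/m)(1-\xi+O(\xi^2))$. The complementary event contributes $O(e^{-m/8})$, since $G_j/T\le1$. Uniformly in $j$,

$$\nu_{j+1}-\nu_j=2m^{-2}\big(1+O(m^{-1})\big).$$

A variance is half the mean squared difference of two independent copies. Hence $\operatorname{Var}\nu_{\pi(i)}=4m^{-4}(1+O(m^{-1}))\operatorname{Var}\pi(i)$. Eq. (14) and Theorem 3 now give

$$m^2\eta=\Big(\frac89+4\Big(\epsilon-\frac m{3(m+1)}\Big)\Big)\big(1+O(m^{-1})\big).$$

The first factor equals $4(\epsilon-\frac19)+\frac4{3(m+1)}$. Eq. (14) shows that $\epsilon\ge2/9$, so the term $\frac4{3(m+1)}$ can be absorbed into the relative error. $\square$

### A.8 Proof of Theorem 5

**Upper bound.** Write $B_x=x+m/x$, $B_*=\min\{B_h,B_k\}$ and $\kappa_*=m/B_*^3=\max\{\kappa(h),\kappa(k)\}$. Call a margin *large* if it is at least $1/(2h)$, and *small* otherwise. By Lemma 3(a), the sum associated with a large margin is always at least $B_h/4$.

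If both margins are large, Eq. (6) gives $\eta\le64\kappa_*\epsilon$.

Otherwise $\max\{\rho,\hat\rho\}>1/2$, and Lemma 3(c) gives $\epsilon\ge m/(48k^2)$. If $k^2\le m$, then $B_k\le2m/k$, and Lemma 3(d) yields

$$\eta\le\mathbb E\|d\|^2+\mathbb E\|\hat d\|^2\le\frac{2k}m\le\frac{96k^3}{m^2}\,\epsilon\le768\,\kappa_*\epsilon.$$

If $k^2>m$, then $B_k\le2k$. By Lemma 3(b) and $k!\ge(k/e)^k$, the sum associated with a small margin is at least $k/(4e)\ge B_*/22$, except with probability at most $2^{-k}$. Thus $S,\hat S\ge B_*/22$ outside an event of probability at most $2\cdot2^{-k}$. Using Eq. (6) outside that event and $\|d-\hat d\|^2\le2$ on it, we get

$$\eta\le22^3\kappa_*\epsilon+4\cdot2^{-k}.$$

Since $k\le m$ and $k^32^{-k}\le4$ for all positive integers $k$,

$$4\cdot2^{-k}\le\frac{192\,k^22^{-k}}m\,\epsilon\le\frac{768\,m}{k^3}\,\epsilon\le6144\,\kappa_*\epsilon.$$

This proves Eq. (4) with $C=2\cdot10^4$. In the two families, $k=m$ or $k=h$. Since $\kappa(m)\le\kappa(h)$, both have $\kappa_*=\kappa(h)$.

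**A limiting ratio.** Let $\sigma$ be graded. Put $z^\circ=r/h$, $A=\Sigma(z^\circ)$, $c=z^\circ/A$ and $Z=F-z^\circ$. Take $\hat\delta=1/h$. Then $\hat z=z^\circ$ and $z=z^\circ+\rho Z$, so

$$d-\hat d=\frac{\rho\,(Z-\Sigma(Z)c)}{A+\rho\,\Sigma(Z)}.$$

Since $Z$ is bounded,

$$\lim_{\delta\uparrow1/h}\frac\eta\epsilon=\Lambda:=\frac{\mathbb E\|Z-\Sigma(Z)c\|^2}{A^2\,\mathbb E\|Z\|^2}.$$

For a tie-allowed ranking and a label $i$ of level $l$, (F3) gives

$$\mathbb EZ_i^2=\frac{l(h+1-l)}{(h+1)^2(h+2)}+\frac{l^2}{h^2(h+1)^2}\le\frac l{h^2},\qquad\text{and }\ \mathbb EZ_i^2\le\frac2{h^2}\ \text{ if }l=h.\tag{15}$$

**Lower bound when $B_h\le m/3072$.** Here $3072\le h\le m/3072$. We arrange the labels in $h$ levels. The top level has $t=\lceil m/h\rceil$ labels, one level $j$ has $m-t-h+2\ge m/2$ labels, and every other level has one label.

- For the first family, take the bucket ranking with $j=1$.
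- For the second family, tie each level and take $j=\lceil h^2/m\rceil\le h/2$.

In both cases $j\le h^2/m+1$. Therefore

$$A\le\frac{h+1}2+\frac{mj}h+t-1\le2B_h,\qquad\|z^\circ\|^2\ge\sum_{l=1}^h\frac{l^2}{h^2}+t-1\ge\frac{B_h}3.$$

It follows that $m\|c\|^2\ge m/(12B_h)\ge256$. We claim that

$$\mathbb E\,\Sigma(Z)^2\ge\frac m{64}\,\mathbb E\|Z\|^2.\tag{16}$$

For the bucket ranking, $\mathbb E\,\Sigma(Z)=m/2-A\ge m/4$ and $\|Z\|^2\le m$, which proves the claim.

For the tie-allowed ranking, Eq. (15) and $mj\ge h^2$ give

$$\mathbb E\|Z\|^2\le1+\frac{mj}{h^2}+\frac{2t}{h^2}\le\frac{4mj}{h^2}.$$

All covariances in (F3) are nonnegative, so $\operatorname{Var}\Sigma(Z)\ge(m/2)^2\operatorname{Var}U_{(j)}\ge m^2j/(16h^2)$. This proves the claim again.

By Eq. (16) and the triangle inequality in $L^2$,

$$\Lambda\ge\frac1{A^2}\Big(\frac{\sqrt m\,\|c\|}8-1\Big)^2\ge\frac{m\|c\|^2}{256A^2}\ge\frac{\kappa(h)}{12288}.$$

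**Lower bound when $B_h>m/3072$.** Now $\kappa(h)=O(m^{-2})$, so a ratio of order $m^{-2}$ suffices.

For the first family, take any tie-free $\sigma$ of height $h$, with zero margins. Since $\epsilon\ge2/9$, Theorem 4 gives $\eta\ge\epsilon/m^2$ once $m$ exceeds an absolute constant. Only finitely many annotations remain, and each has $\eta>0$.

For the second family, choose all class sizes in $[w,2w]$, where $w=\lfloor m/h\rfloor$. Then $A\le m$, and Eq. (15) gives $\mathbb E\|Z\|^2\le2w$. Let $D$ be the distance in $\mathbb R^h$ from $(U_{(1)},\dots,U_{(h)})$ to the line spanned by $(1,\dots,h)$. Since $Z-\Sigma(Z)c=F-Tc$ and $c$ is parallel to $r$, we have $\|Z-\Sigma(Z)c\|^2\ge wD^2$.

Let $Y$ be the vector of A.5 for a strict ranking of $h$ labels. Apply Lemma 2 in $\mathbb R^h$ to the component of $(U_{(l)})_l$ orthogonal to that line. With Eq. (11), this gives $\|Y\|^2\le\frac43D^2$. By Eq. (12),

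$$\mathbb ED^2\ge\frac34\cdot\frac{h-1}{9(h+1)}\ge\frac1{36}.$$

Hence $\Lambda\ge1/(72m^2)$. $\square$
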